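# A DIMENSION-FREE PIVOT BOUND FOR NONDEGENERATE LINEAR PROGRAMS WITH BOUNDED, STRICTLY POSITIVE SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many pivots are needed to drive a prescribed variable out of the basis. Consider a nondegenerate linear program in standard form, finite or countably infinite, with summable rows and costs and uniformly bounded feasible solutions. Suppose the positive entries of its extreme points lie in $[\sigma,\rho\sigma]$ for some $\sigma>0$. We show that a variable that vanishes somewhere on the feasible region can be driven to zero from any extreme point in at most $1+2\rho^{\rho+1}\ln\rho$ pivots, whatever the number of variables and constraints. As a consequence, Dantzig's rule converges in value on these programs, uniformly in the starting basis, at a rate that no pivot rule improves by more than a logarithmic factor for fixed $\rho$. Finite examples need order $\rho^{1.7}$ pivots to remove one variable. If the bounds on the variables tend to infinity, however slowly, no finite number of pivots need suffice.

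**Key words.** countably infinite linear programs, simplex method, strictly positive support, simple polytopes, rate of convergence

**AMS subject classifications.** 90C05, 90C49, 52B05

## 1. Introduction.

A countably infinite linear program (CILP) has countably many variables and constraints. Simplex methods have been designed for CILPs arising from Markov decision processes [6, 12] and infinite networks [14], and Ghate, Ryan, and Smith [3] proposed one for a general class. Two of their assumptions make each pivot productive. The first is nondegeneracy. The second is a uniform version of the *strictly positive support* (SPS) property of [5, 13], which requires the positive entries of all extreme points to be at least some $\sigma>0$.

These assumptions concern the entering variable: any nonbasic variable can be brought in, at a level of at least $\sigma$, in one pivot. This paper asks the opposite question. *If a basic variable is zero at some feasible solution, how many pivots does it take to make it leave?* Geometrically, we want the distance along edges from a vertex to a facet. In infinite dimensions it is not clear that this distance is finite, since the bases that omit the variable might all differ from the current one in infinitely many columns.

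The answer is governed by the ratio $\rho=R/\sigma$, where $R$ is a uniform upper bound on the variables. For nondegenerate programs with summable rows and costs, we establish the following.

- (R1) If $\rho<\infty$, some basis that omits the variable differs from the current one in fewer than $2\rho^\rho$ columns. The variable can be made to leave in at most $1+2\rho^{\rho+1}\ln\rho$ pivots (Theorem 4.1).
- (R2) If $\rho<\infty$, nonnegative reduced costs imply optimality, and Dantzig's rule converges in value at a rate that is uniform in the starting basis (Theorem 5.1).
- (R3) There are finite programs in which order $\rho^{1.7}$ pivots are needed (Proposition 6.1).
- (R4) If $R$ is replaced by any sequence of bounds $r_j\to\infty$, both (R1) and (R2) can fail, even when the set of bases is closed (Theorem 6.2).

The main result is (R1). Its dependence on $\rho$ is far from the lower bound in (R3), and we do not close that gap.

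To our knowledge, (R1) is new for finite programs as well. For a program with $m$ equations, the analysis of Kitahara and Mizuno [8], which extends that of Ye [16], gives about $m\rho\ln\rho$ pivots. We use their descent estimate and remove the dependence on $m$. Dimension-free bounds were known under integrality. Simple 0/1 polytopes are products of simplices [7], so one pivot suffices there. If the vertices are integer points of $[0,R]^d$, then $R$ pivots suffice, which is the step behind the diameter bound of Kleinschmidt and Onn [9]. See [1, 2] for later work on lattice polytopes. Without integrality a pivot may change the variable by an arbitrarily small amount, and (R3) shows that the linear bound is then false.

In infinite dimensions, the closest results are the convergence theorems of [3] and of Smith and Ryan [15]. The first relies on continuously invertible bases in a Hilbert space and on closedness of the set of bases. The second, which also reports an error in [3] and proposes a repair, works in locally convex spaces. Among its hypotheses is a compactness condition that makes the edges at each extreme point a Schauder basis for the feasible region. Thus both secure an expansion of feasible points as infinite series of edges. We assume no such expansion and no closedness, although our uniform bound is stronger than the bound assumed in [3]. The shadow simplex method of [4] converges without requiring successive iterates to be adjacent. We know of no earlier rate of convergence for a simplex method on a general class of CILPs, a gap noted in [3].

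The paper is organized as follows. Section 2 states the assumptions, and Section 3 develops pivoting. Section 4 proves the main theorem, and Section 5 derives rates of convergence. Section 6 contains the examples and Section 7 concludes. One technical lemma is proved in the appendix.

## 2. Preliminaries.

We study the problem

$$\text{(P)}\qquad f^*=\min\{c^\top x : Ax=b,\ x\ge 0\},$$

with finitely or countably many rows and columns. Let $\mathcal F$ be its feasible region and $\operatorname{ext}\mathcal F$ the set of extreme points. The **support** of $x$ is $\mathcal S(x)=\{j:x_j\neq0\}$. An **edge** is a one-dimensional face. Until Section 6 we assume:

- (H1) $\mathcal F$ is nonempty, $c$ and the rows of $A$ are in $\ell^1$, and there is an $R<\infty$ with $x_j\le R$ for all $x\in\mathcal F$ and all $j$.
- (H2) There is a $\sigma\in(0,R]$ with $x_j\ge\sigma$ for all $x\in\operatorname{ext}\mathcal F$ and $j\in\mathcal S(x)$.
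- (H3) For all $x\in\operatorname{ext}\mathcal F$ and $k\notin\mathcal S(x)$, some $y\in\mathcal F$ has $y_k>0$ and $\mathcal S(y)\subseteq\mathcal S(x)\cup\{k\}$.

Condition (H2) is assumption (A7) of [3]. Condition (H3) is what we mean by **nondegeneracy**: each nonbasic variable can enter with a positive step. It holds for finite programs that are nondegenerate in the usual sense. After dividing all variables by $\sigma$, we may and do take

$$\sigma=1,\qquad R=\rho .$$

Limits are taken componentwise. By (H1), $\mathcal F$ is compact and metrizable, and $g^\top x$ is continuous on $\mathcal F$ for every $g\in\ell^1$. Every nonempty closed face contains an extreme point of $\mathcal F$. By (H2), zeros lock in along convergent sequences of extreme points:

$$x^n\in\operatorname{ext}\mathcal F,\quad x^n\to p,\quad p_k=0\quad\Longrightarrow\quad x^n_k=0\text{ for all large }n.\tag{2.1}$$

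For a set $I$ of indices, let $\mathcal F_I=\{x\in\mathcal F:x_i=0\text{ for }i\in I\}$, and write $\mathcal F_j$ for $\mathcal F_{\{j\}}$. A nonempty $\mathcal F_I$ is the feasible region obtained by deleting the columns in $I$, and it satisfies (H1)–(H3) with the same constants. Finally, let

$$h(x,y)=|\mathcal S(y)\setminus\mathcal S(x)|\in\{0,1,\dots,\infty\}$$

be the number of variables that must enter in passing from $x$ to $y$. This function satisfies the triangle inequality.

## 3. Pivoting.

We first check that the usual mechanics follow from (H1)–(H3). Part (a) of the next lemma is the standard use of SPS [5].

**Lemma 3.1.** *Let $x\in\operatorname{ext}\mathcal F$.*

*(a) If $d$ is bounded, $Ad=0$, and $\mathcal S(d)\subseteq\mathcal S(x)$, then $d=0$. In particular, $x$ is the only feasible point supported in $\mathcal S(x)$.*

*(b) For $k\notin\mathcal S(x)$ there is a unique bounded $d=d(x;k)$ with $Ad=0$, $d_k=1$, and $\mathcal S(d)\subseteq\mathcal S(x)\cup\{k\}$. If $y\in\mathcal F$ and $h(x,y)<\infty$, then*

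$$y=x+\sum_{k\in\mathcal S(y)\setminus\mathcal S(x)}y_k\,d(x;k).\tag{3.1}$$

*(c) The edges at $x$ are exactly the segments from $x$ to extreme points $x[k]=x+\theta_kd(x;k)$, one for each $k\notin\mathcal S(x)$, and $\theta_k\ge1$. The support of $x[k]$ is obtained from that of $x$ by adding $k$ and removing one index.*

*(d) If $g\in\ell^1$ and $g^\top d(x;k)<0$ for some $k$, then $\min_k g^\top d(x;k)$ is attained.*

*Proof.* (a) By (H2), both $x+\epsilon d$ and $x-\epsilon d$ are feasible for small $\epsilon>0$. Hence $d=0$.

(b) Take $d=(y-x)/y_k$ with $y$ as in (H3). Uniqueness follows from (a). So does (3.1), since the difference of its two sides is a bounded null vector supported in $\mathcal S(x)$.

(c) The feasible points supported in $\mathcal S(x)\cup\{k\}$ form a closed face. By (b), this face is a segment with direction $d(x;k)$. Its other endpoint is extreme and has $k$th entry $\theta_k>0$, so $\theta_k\ge1$.

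Conversely, let $[x,y]$ be an edge with midpoint $z$. By (a) there is a $k\in\mathcal S(y)\setminus\mathcal S(x)$. Since $z_k>0$ and $z_i\ge1/2$ on $\mathcal S(x)$, the points $z\pm\epsilon d(x;k)$ are feasible for small $\epsilon$. The edge therefore has direction $d(x;k)$. Applying this description at the endpoint $x[k]$ shows that exactly one index leaves.

(d) We may assume there are infinitely many nonbasic variables. Every limit point of $x[k]$ as $k\to\infty$ is supported in $\mathcal S(x)$, so $x[k]\to x$ by (a). Since $\theta_k\ge1$, we get $g^\top d(x;k)\to0$. ∎

A **pivot** replaces $x$ by some $x[k]$. The **reduced cost** of $k$ for the objective $g$ is $g^\top d(x;k)$. **Dantzig's rule** pivots on a most negative reduced cost and stops if none is negative. The following is the descent estimate of [8, 16], with the number of rows replaced by the number of entering variables.

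**Lemma 3.2** (Descent). *Let $x\in\operatorname{ext}\mathcal F$, $y\in\mathcal F$, and $g\in\ell^1$, with $h(x,y)\le n<\infty$ and $g^\top y<g^\top x$. Then some $k\in\mathcal S(y)\setminus\mathcal S(x)$ satisfies*

$$g^\top d(x;k)\le-\frac{g^\top x-g^\top y}{\rho n}.$$

*The pivot on $k$, and also the pivot chosen by Dantzig's rule, lowers the objective by at least $(g^\top x-g^\top y)/(\rho n)$.*

*Proof.* Apply $g$ to (3.1). The sum has at most $n$ terms, and its coefficients lie in $(0,\rho]$. Every pivot has step length at least 1. ∎

## 4. Driving a variable out of the basis.

Set

$$\Lambda=\lfloor2\rho^\rho\rfloor-1 .$$

**Theorem 4.1** (Dimension-free pivot bound). *Suppose (H1)–(H3) hold and $\mathcal F_j\ne\emptyset$. Let $x\in\operatorname{ext}\mathcal F$.*

*(i) Some extreme point $y\in\mathcal F_j$ has $h(x,y)\le\Lambda$.*

*(ii) Started at $x$ with objective $x_j$, Dantzig's rule reaches $\mathcal F_j$ in at most $1+\rho\Lambda\ln\rho$ pivots.*

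Fix $j$, and for $p\in\mathcal F$ define

$$D(p)=\min\{h(p,y):y\in\mathcal F_j\}.$$

Call an extreme point $x$ **near** if $D(x)<\infty$ and **far** otherwise. By Lemma 3.1(c), $D$ changes by at most one in a pivot, so adjacent extreme points have the same type. The proof has two steps. We first bound $D$ at near points, and then show that there are no far points.

The first step rests on the divergence of the harmonic series. When $D=i$, one pivot removes a fraction $1/(\rho i)$ of $x_j$. But $x_j$ can shrink by a factor of at most $\rho$ before it vanishes.

**Lemma 4.2.** *Every near point $x$ has $D(x)\le\Lambda$.*

*Proof.* By Lemma 3.1(a), an extreme point has $D=0$ exactly when it lies in $\mathcal F_j$. Assume $x_j>0$ and put $x^0=x$.

Given a near point $x^t\notin\mathcal F_j$, let $i_t=D(x^t)$ and choose $y\in\mathcal F_j$ with $h(x^t,y)=i_t$. By Lemma 3.2, there is a $k\in\mathcal S(y)\setminus\mathcal S(x^t)$ such that $x^{t+1}=x^t[k]$ satisfies

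$$x^{t+1}_j\le\Big(1-\frac1{\rho\, i_t}\Big)x^t_j.\tag{4.1}$$

This pivot brings in an element of $\mathcal S(y)$ and removes one index, so $h(x^{t+1},y)\le i_t$. Therefore

$$i_t-1\le i_{t+1}\le i_t.\tag{4.2}$$

The factors in (4.1) are at most $1-1/(\rho i_0)$, and positive values of $x^t_j$ are at least 1. Hence the sequence reaches $\mathcal F_j$, say at time $T$. By (4.2), $i_{T-1}=1$, and each of $2,\dots,i_0$ occurs among $i_0,\dots,i_{T-2}$. Consequently

$$1\le x^{T-1}_j\le\rho\prod_{i=2}^{i_0}\Big(1-\frac1{\rho i}\Big)\le\rho\exp\Big(-\frac1\rho\sum_{i=2}^{i_0}\frac1i\Big)\le\rho\Big(\frac{i_0+1}{2}\Big)^{-1/\rho}.$$

Thus $i_0+1\le2\rho^\rho$. ∎

In a finite program every extreme point is near, so this already bounds $D$. In the infinite case, the uniformity of the bound lets us pass to limits. Put $\gamma=1/(\rho\Lambda)$.

**Lemma 4.3.** *(a) If near points $x^n$ converge to $p\in\mathcal F$, then $D(p)\le\Lambda$.*

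*(b) If $w$ is near and $w_j>0$, then $d_j(w;k)\le-\gamma$ for some $k\notin\mathcal S(w)$.*

*Proof.* (a) Choose $y^n\in\mathcal F_j$ with $h(x^n,y^n)\le\Lambda$, and pass to a subsequence with $y^n\to y\in\mathcal F_j$. By (2.1), each $k\in\mathcal S(y)\setminus\mathcal S(p)$ belongs to $\mathcal S(y^n)\setminus\mathcal S(x^n)$ for all large $n$. There can be at most $\Lambda$ such indices.

(b) Combine Lemmas 3.2 and 4.2 with $w_j\ge1$. ∎

We cannot exclude far points by pivoting from them, because we do not yet know that they have any improving edge. We use a parametric objective instead. Its minimizers move through extreme points and edges, though possibly through infinitely many. Such paths in the one-skeleton go back to Larman and Rogers [11] and Larman [10]. The following lemma is of the kind found in Zajíček [17], and Appendix A gives a direct proof.

**Lemma 4.4** (Generic objectives). *For every $g^0\in\ell^1$ and $\epsilon>0$ there is a $g$ with $\|g-g^0\|_1\le\epsilon$ such that, for every real $\lambda$, the face*

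$$M(\lambda)=\operatorname{argmin}\{g^\top x+\lambda x_j:x\in\mathcal F\}$$

*is an extreme point or an edge.*

**Proposition 4.5.** *There are no far points.*

*Proof.* Suppose otherwise, and let $\eta\ge1$ be the infimum of $x_j$ over far points. Choose a far point $\bar x$ with $\bar x_j<\eta+\gamma$. By Lemma 4.3(a), $\bar x$ has a neighborhood $U$ in $\mathcal F$ that contains no near point. Shrink $U$ so that $x_j<\eta+\gamma$ on it.

Let $g^0_k=2^{-k}$ for $k\notin\mathcal S(\bar x)$, and let $g^0_k=0$ otherwise. By Lemma 3.1(a), $\bar x$ is the unique minimizer of $g^0$. By compactness, every $g$ close enough to $g^0$ in $\ell^1$ has all its minimizers in $U$. Fix such a $g$ with the property in Lemma 4.4.

The extreme points of each $M(\lambda)$ share one type, which we call the type of $M(\lambda)$. The face $M(0)\subseteq U$ is far. For $\lambda>\rho\|g\|_1$, an extreme point with $x_j\ge1$ has a larger value of $g^\top x+\lambda x_j$ than every point of $\mathcal F_j$. So $M(\lambda)$ is near for these $\lambda$.

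Adding the optimality inequalities for two parameter values gives

$$\lambda<\lambda',\quad x\in M(\lambda),\quad x'\in M(\lambda')\quad\Longrightarrow\quad x'_j\le x_j.\tag{4.3}$$

In particular, $x_j<\eta+\gamma$ on $M(\lambda)$ for all $\lambda\ge0$.

Since $[0,\infty)$ is connected, the type is not locally constant. Hence there are $\lambda_n\to\lambda$ in $[0,\infty)$ such that every $M(\lambda_n)$ has the type opposite to $M(\lambda)$. Choose extreme points $x^n\in M(\lambda_n)$. After passing to a subsequence, the $\lambda_n$ lie on one side of $\lambda$, and $x^n\to p\in M(\lambda)$.

By (4.3), $p$ minimizes or maximizes $x_j$ over $M(\lambda)$. So either $p$ is extreme, or $p$ is interior to the edge $M(\lambda)$ and $x_j$ is constant on that edge. Let $w=p$ in the first case, and let $w$ be an endpoint of the edge in the second. In both cases the set $L=\mathcal S(p)\setminus\mathcal S(w)$ satisfies

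$$|L|\le1,\qquad w_j=p_j,\qquad d_j(w;l)=0\ \text{ for }l\in L.\tag{4.4}$$

*Case 1: the $x^n$ are near and $w$ is far.* By Lemma 4.3(a), $D(w)\le D(p)+|L|\le\Lambda+1$. This is a contradiction.

*Case 2: the $x^n$ are far and $w$ is near.* Here $w_j=p_j\ge\eta>0$. Lemma 4.3(b) gives a $k\notin\mathcal S(w)$ with $d_j(w;k)\le-\gamma$. By (4.4), $k\notin L$, so $p_k=0$. By (2.1), $k$ is nonbasic at $x^n$ for large $n$.

Let $y$ be a limit point of the extreme points $x^n[k]$. These are far, so $y_j\ge\eta$. Also $y_k\ge1$, and (2.1) gives

$$\mathcal S(y)\subseteq\mathcal S(p)\cup\{k\}\subseteq\mathcal S(w)\cup L\cup\{k\}.$$

Expanding $y$ at $w$ by (3.1) and using (4.4), we obtain

$$y_j=w_j+y_kd_j(w;k)\le w_j-\gamma<\eta .$$

This is again a contradiction. ∎

*Proof of Theorem 4.1.* By Proposition 4.5 and Lemma 4.2, some $z\in\mathcal F_j$ has $h(x,z)\le\Lambda$. Any extreme point of the face $\{y\in\mathcal F:\mathcal S(y)\subseteq\mathcal S(z)\}$ proves (i).

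By (i) and Lemma 3.2, each Dantzig pivot multiplies a positive $x_j$ by at most $1-1/(\rho\Lambda)$. If $x_j$ is still positive after $t$ pivots, then $1\le\rho e^{-t/(\rho\Lambda)}$. This proves (ii). ∎

**Corollary 4.6.** *Suppose (H1)–(H3) hold, $I$ is finite, and $\mathcal F_I\neq\emptyset$. For every $x\in\operatorname{ext}\mathcal F$, some extreme point $y\in\mathcal F_I$ has $h(x,y)\le\Lambda|I|$.*

*Proof.* Remove the variables of $I$ one at a time. At each step, apply Theorem 4.1(i) within the face on which the earlier ones vanish. ∎

## 5. Convergence to optimality.

We now return to the objective $c$. Define

$$E(n)=\sup_{x\in\operatorname{ext}\mathcal F}\ \inf\{c^\top y-f^*:y\in\operatorname{ext}\mathcal F,\ h(x,y)\le n\}.$$

Since $n$ pivots bring in at most $n$ variables, *every* pivot rule has error at least $E(n)$ after $n$ pivots, in the worst case over starting points. Theorem 4.1 is what makes this lower bound tend to zero.

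Let $x^0,x^1,\dots$ be the iterates of Dantzig's rule, with the last one repeated if the rule stops. Write $\Delta_m=c^\top x^m-f^*$, and note that $\Delta_0\le\rho\|c\|_1$.

**Theorem 5.1** (Uniform optimal value convergence). *Suppose (H1)–(H3) hold. Then $E(n)\to0$, and for every starting extreme point and all $m\geq 0$ and $n\ge1$,*

$$\Delta_m\le E(n)+\Delta_0\,e^{-m/(\rho n)}.\tag{5.1}$$

*In particular, $\Delta_m\to0$ uniformly in $x^0$, and an extreme point with nonnegative reduced costs is optimal.*

*Proof.* Let $x^*$ be an optimal extreme point and $I$ a finite set of its nonbasic indices. Corollary 4.6 gives

$$E(\Lambda|I|)\le\sup\{c^\top y-f^*:y\in\operatorname{ext}\mathcal F_I\}.\tag{5.2}$$

As $I$ increases to the set of all nonbasic indices, the compact sets $\mathcal F_I$ decrease to $\{x^*\}$ by Lemma 3.1(a). The right side of (5.2) therefore tends to zero. Since $E$ is nonincreasing, $E(n)\to0$.

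Apply Lemma 3.2 at $x^m$, and take the infimum over extreme points $y$ with $h(x^m,y)\le n$. If $\Delta_m>E(n)$, the rule does not stop at $x^m$, and

$$\Delta_{m+1}-E(n)\le\Big(1-\frac1{\rho n}\Big)\big(\Delta_m-E(n)\big).$$

Together with $\Delta_{m+1}\le\Delta_m$, this proves (5.1). If the rule stops at $x^0$, then $\Delta_0\le E(n)$ for all $n$, so $\Delta_0=0$. ∎

Suppose some pivot rule guarantees error $\epsilon$ within $n$ pivots from every start. Then $E(n)\le\epsilon$, so Dantzig's rule reduces any $\Delta_0>\epsilon$ to at most $2\epsilon$ within $\lceil\rho n\ln(\Delta_0/\epsilon)\rceil$ pivots. In this sense it is optimal up to a logarithmic factor. Explicit rates can be read off the reduced costs at a single optimal basis.

**Corollary 5.2** (Rates). *Suppose (H1)–(H3) hold and the reduced costs at some optimal extreme point are summable. Let $\tau(n)$ be the sum of all but the $n$ largest of them. Then $E(\Lambda n)\le\rho\,\tau(n)$. Moreover, uniformly in $x^0$:*

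*(i) if $\tau(n)=O(n^{-p})$ with $p>0$, then $\Delta_m=O(m^{-p})$;*

*(ii) if $\tau(n)=O(\beta^n)$ with $0<\beta<1$, then $\Delta_m=O(e^{-a\sqrt m})$ for some $a>0$.*

*Proof.* Call the optimal point $x^*$ and its reduced costs $\bar c_k\ge0$. Let $y\in\operatorname{ext}\mathcal F$. By Corollary 4.6, there are feasible $y^t$ with $h(x^*,y^t)<\infty$ that vanish at every index $k\le t$ where $y$ vanishes. By Lemma 3.1(a), $y^t\to y$. Applying (3.1) to $y^t$ and using dominated convergence gives

$$c^\top y-f^*=\sum_{k\notin\mathcal S(x^*)}\bar c_ky_k .$$

The bound on $E$ follows from (5.2), with $I$ indexing the $n$ largest reduced costs.

For (i), we now have $E(n)\le Cn^{-p}$ for some $C$. Divide the run into phases, where phase $t$ has $\lceil\rho2^t(p+1)\ln2\rceil$ pivots. By (5.1) with $n=2^t$, the error $e_t$ after phase $t$ satisfies

$$e_t\le C2^{-pt}+2^{-p-1}e_{t-1}.$$

Hence $2^{pt}e_t$ is bounded, while the first $t$ phases take $O(2^t)$ pivots. For (ii), take $n=\lceil\sqrt m\rceil$ in (5.1). ∎

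The exponent in (i) cannot be improved. On the cube $[0,1]^{\mathbb N}$, written with slack variables and given costs $k^{-p-1}$, any $m$ pivots from the all-ones point leave an error of at least $\sum_{k>m}k^{-p-1}$.

## 6. Examples.

We begin with a class that satisfies the assumptions. Consider a nonstationary Markov decision process with $N$ states, finitely many actions, bounded costs $c_n(s,a)$, and discount factor $\alpha<1$. Fix $\beta\in(\alpha,1)$. Up to scaling and the choice of positive state weights, the linear program of [6] has costs $(\alpha/\beta)^nc_n(s,a)$ and constraints

$$\sum_a x_n(s,a)=1+\beta\sum_{s',a}p_{n-1}(s\mid s',a)\,x_{n-1}(s',a)\quad(n\ge1),\qquad x_0=0 .$$

The variables of each period sum to at most $N/(1-\beta)$. The extreme points correspond to deterministic policies, their positive entries are at least 1, and changing one action verifies (H3). So (H1)–(H3) hold with $\rho=N/(1-\beta)$.

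The remaining examples mark the limits of our results. The first shows that the linear bound for lattice polytopes does not extend.

**Proposition 6.1** (A superlinear lower bound). *For each $s\ge1$ there is a finite program satisfying (H1)–(H3) with $\rho=2(3/2)^s$ in which some extreme point is at least $2^s$ pivots from a nonempty $\mathcal F_j$. Here $2^s=(\rho/2)^\kappa$, where $\kappa=\ln2/\ln(3/2)>1.7$.*

*Proof.* Take a complete binary tree whose leaves have height 0 and whose root has height $s$. Give each node $\nu$ of height $i\ge1$ a variable $\xi_\nu$, and let $L_i=(3/2)^{i-1}$. For a leaf $k$, let $a_k$ be the sum of $\pm\xi_\nu/2$ over its ancestors $\nu$, with the plus sign when $k$ lies in the left subtree of $\nu$. Put $V=(3/2)^s$. Consider the $2^s$-dimensional polytope in the variables $(\xi,v)$ given by

$$|\xi_\nu|\le L_i\ \ (\nu\text{ of height }i),\qquad v\ge a_k\ \ (k\text{ a leaf}),\qquad v\le V.$$

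The slacks of these inequalities are the variables of (P).

Set $m_k=0$ at the leaves. For a node $\nu$ with left child $l$ and right child $r$, set

$$m_\nu=\max\{m_l+\xi_\nu/2,\ m_r-\xi_\nu/2\}.$$

Then $m_{\rm root}=\max_ka_k$. By induction, $0\le m_\nu\le(3/2)^i-1$ at height $i$, and so $|m_l-m_r|\le L_i-1$. Thus the two terms in the maximum differ by at least 1 when $\xi_\nu$ is at a bound. When they tie, both bounds on $\xi_\nu$ have slack at least 1.

At a vertex with $v=V$, every leaf slack is at least 1 and every $\xi_\nu$ is at a bound. At any other vertex, $v=m_{\rm root}\le V-1$. The tight leaves are then the leaves of the subtree obtained by following all maximizing terms down from the root.

If this subtree has $q$ branching nodes, it has $q+1$ leaves. No branching node is at a bound, so at most $(q+1)+(2^s-1-q)=2^s$ constraints are tight. Equality must hold at a vertex. Hence the polytope is simple, and every $\xi_\nu$ except those at branching nodes is at a bound. The path to a nontight leaf exits the subtree at a node whose variable is at a bound, so that leaf has slack at least 1.

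All positive slacks at vertices are therefore at least 1. Since $|a_k|\le V-1$, all slacks are at most $2V$. Finally, the $2^s$ leaf slacks vanish at the vertex $(\xi,v)=0$, and they are all positive on the facet $v=V$. Each must enter before that facet is reached. ∎

Next we show that the uniform bound in (H1) cannot be relaxed to any rate of growth.

**Theorem 6.2** (Uniform boundedness is needed). *Let $r_j\ge1$ and $r_j\to\infty$. There is a CILP with finitely supported rows and compact feasible region $\mathcal F\subseteq\prod_j[0,r_j]$ such that:*

*(i) (H2) holds with $\sigma=1$, (H3) holds, and $\operatorname{ext}\mathcal F$ is closed;*

*(ii) for some $j$ with $\mathcal F_j\neq\emptyset$ and some extreme point $x$ with $x_j>0$, the variable $x_j$ is constant along every edge path from $x$.*

*Proof.* For $k\ge1$, put $n_k=2^{k+1}$, $\phi_k=\pi/n_k$, and $\epsilon_k=\tan^2(\phi_k/2)$. The $\epsilon_k$ decrease strictly to 0, and $\epsilon_1<1/2$. Let $e_{k,i}=(\cos i\phi_k,\sin i\phi_k)$, with $i$ taken modulo $2n_k$. Consider points $(t,a^1,a^2,\dots)$, where $t\in\mathbb R$ and $a^k\in\mathbb R^2$, subject to

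$$u_\pm=\tfrac12\pm t\ge0,\qquad s_{k,i}=1+(-1)^it-\langle a^k,e_{k,i}\rangle\ge0 .$$

The slacks satisfy $u_++u_-=1$ and

$$s_{k,i-1}-2\cos\phi_k\,s_{k,i}+s_{k,i+1}=2(1+\cos\phi_k)\big(\epsilon_k-(-1)^it\big).\tag{6.1}$$

Conversely, with $t=u_+-\frac12$, every solution of (6.1) has the stated form. So the slacks are the variables of a program (P) with finitely supported rows. Its feasible region is compact, because $s_{k,i}+s_{k,i+n_k}\le3$.

*The polygons.* For fixed $t$, the point $a^k$ ranges over a polygon $\Pi_k(t)$, whose shape we read from (6.1).

- If $|t|<\epsilon_k$, then $s_{k,i}=s_{k,i+1}=0$ makes both neighboring slacks positive. Every constraint therefore defines a side, and each vertex has exactly two tight constraints, $i$ and $i+1$. These two can be tight together only when $|t|\le\epsilon_k$.
- If $t\ge\epsilon_k$, the odd constraints imply the even ones and define a regular $n_k$-gon. Each vertex has tight constraints $i-1$ and $i+1$, with $i$ even. These two can be tight together only when $t\ge\epsilon_k$. The only further tight constraint is $i$ itself, when $t=\epsilon_k$.
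- The case $t\le-\epsilon_k$ is the same with the parities exchanged.

On each of the three intervals into which $\pm\epsilon_k$ divide $[-\frac12,\frac12]$, the vertices of $\Pi_k(t)$ move affinely with $t$.

*Extreme points.* Let $T=\{0,\pm\frac12,\pm\epsilon_1,\pm\epsilon_2,\dots\}$. We claim that a feasible point is extreme exactly when $t\in T$ and every $a^k$ is a vertex of $\Pi_k(t)$.

The vertex condition is clearly necessary. If it holds and $t\notin T$, we can vary $t$ in both directions while each $a^k$ follows its vertex, so the point is not extreme. If it holds and $t\in T\setminus\{0\}$, the tight constraints determine $t$ and then every $a^k$. If it holds and $t=0$, any feasible point with the same constraints tight has $|t|\le\epsilon_k$ for all $k$, and so is the same point. This proves the claim. Since $T$ is compact, $\operatorname{ext}\mathcal F$ is closed.

*Condition (H3).* In a block $k$ with two tight constraints, either can be released by moving $a^k$ along a side of its polygon. The remaining cases are a tight $u_\pm$, or one of three independent tight constraints in a block with $|t|=\epsilon_k$. In these cases $t$ is an isolated point of $T$. We release the constraint slightly and let all other blocks follow their vertices as $t$ changes.

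*Condition (H2).* The vertices of $\Pi_k(t)$ trace finitely many segments. On each one, $s_{k,i}$ is a nonnegative affine function of $t$. It is either identically zero or vanishes at most at an endpoint, where $t$ is an isolated point of $T$. So the positive values of $s_{k,i}$ at extreme points have a positive lower bound, and the same is true of $u_\pm$.

Divide each variable by its lower bound. Then assign the variables distinct indices $j$, large enough that their upper bounds are at most $r_j$. Fix the variables at all unused indices to 1. This proves (i).

*Edges.* Suppose $t$ is not constant on some edge and is positive somewhere on it. Take a relative interior point of the edge with $t>0$. Each $a^k$ is a vertex of $\Pi_k(t)$ there, since otherwise moving $a^k$ alone would give a second direction in the face. For $k$ with $\epsilon_k<t$, two odd constraints $i\pm1$ are tight at this point, and hence on the whole edge. Thus $t\ge\epsilon_k>0$ on the edge. The same argument applies to negative $t$.

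So an edge with an endpoint at $t=0$ lies entirely in $t=0$. Statement (ii) follows by taking $x_j$ to be the rescaled $u_+$ and $x$ any extreme point with $t=0$. ∎

With objective $x_j$, the point $x$ in (ii) is not optimal, yet all its reduced costs vanish and no sequence of pivots improves it.

**Remark 6.3.** This example also bears on the Hilbert space hypotheses of [3]. There, (A3) makes $A:H\to Y$ a Hilbert–Schmidt operator, which cannot be onto the infinite-dimensional space $Y$ as (A5) requires. (That the conditions of [3] need correcting was reported in [15].) Deleting (A5) does not suffice as a repair.

To see this, give $s_{k,i}$ an index $j$ and scale it as $x_j=\delta^{-j}s_{k,i}/(k^2n_k)$, with $j$ large enough for (H2). Then (A1), (A2), (A4), (A7), and (A8) of [3] hold, and (A3) holds after scaling the rows.

For (A6), note that at any extreme point the nonbasic entries of a null sequence can be prescribed freely, block by block. This gives the spanning condition (B2). A nonzero null sequence supported on the basic variables exists only at $t=0$, and it changes $t$ at some rate $\tau\ne0$. It changes $a^k$ at a rate of norm at least $|\tau|/\sin(\phi_k/2)$. Its squared $H$-norm is therefore at least

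$$\sum_k\frac{\tau^2}{k^4n_k\sin^2(\phi_k/2)}=\infty .$$

So the independence condition (B1) holds for vectors in $H$. With (B1) read in that way, every assumption of [3] except (A5) holds, and the optimality test fails.

Our last example shows that nondegeneracy cannot be dropped from Theorem 5.1, even for integral programs.

**Proposition 6.4** (Nondegeneracy is needed for the optimality test). *There is a CILP satisfying (H1), with all extreme points in $\{0,1,2\}^{\mathbb N}$, that has a nonoptimal extreme point with no improving edge.*

*Proof.* Order the Cantor set $C=\{0,1\}^{\mathbb N}$ lexicographically. A *gap* is a pair $a<b$ with no point between them, and its *upper set* is the clopen set $\{e:e\ge b\}$. Consider the signed measures $\mu$ on $C$ with

$$\mu(C)=0,\qquad 1-\mu(U)\ge0\ \ (U\text{ clopen}),\qquad\mu(W)\ge0\ \ (W\text{ the upper set of a gap}).$$

Take these countably many slacks as variables, and express their definitions and finite additivity as equations. A bounded additive function on the clopen sets extends to a measure, so this is a program (P). Its rows are finitely supported and its variables lie in $[0,2]$.

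For feasible $\mu$, the parts $\mu^+$ and $\mu^-$ have equal mass at most 1. Every nonempty proper upper set of $C$ is a monotone limit of upper sets of gaps, so $\mu^+$ stochastically dominates $\mu^-$. Write $\delta_a$ for the unit mass at $a$. The quantile coupling expresses $\mu$ as an average of points of the compact feasible set $\{\delta_b-\delta_a:a\le b\}$. By Milman's theorem this set contains all extreme points, so their entries lie in $\{0,1,2\}$.

The point $\mu=0$ is extreme, being the only feasible point at which every $\mu(W)$ vanishes. Suppose an edge joins it to $\delta_b-\delta_a$. If $a<e<b$, the midpoint of the edge is also the midpoint of $\delta_b-\delta_e$ and $\delta_e-\delta_a$, which do not lie on the edge. Hence $(a,b)$ is a gap.

The Cantor function $\psi(e)=\sum_n2^{-n}e_n$ takes equal values at the two ends of each gap. Consider the summable objective

$$\sum_n2^{-n}\big(1-\mu(\{e:e_n=1\})\big)=1-\int\psi\,d\mu .$$

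It equals 1 at $\mu=0$ and at every neighbor of that point. It equals 0 at $\delta_{111\cdots}-\delta_{000\cdots}$. ∎

## 7. Conclusion.

Nondegeneracy and uniform SPS guarantee that each pivot takes a step of definite length. With a uniform upper bound on the variables, they also place every vertex within a bounded number of pivots of every facet. This fact yields the optimality test and a rate of convergence for Dantzig's rule, with no assumption on basis inverses or on limits of bases. Our bounds count pivots, and we make no claim that an individual pivot can be computed in finite time.

Three questions remain. The first is whether the best constant in Theorem 4.1 grows polynomially in $\rho$. The second is whether a dimension-free bound on the number of edges from a vertex to a facet holds without nondegeneracy, which Proposition 6.4 does not exclude. The third is whether (H1)–(H3) force the set of bases to be closed.

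## Appendix A. Proof of Lemma 4.4.

Let $g=g^0+\xi$, where the $\xi_k$ are independent and uniform on $[-\epsilon2^{-k},\epsilon2^{-k}]$. We show that $g$ has the required property with probability one.

Suppose some $M(\lambda)$ has dimension at least two. Then its projection $\pi$ onto some pair of coordinates $(x_a,x_b)$ has nonempty interior. The projection therefore contains a closed disc with rational center $q$ and rational radius $r>0$. There are countably many choices of $(a,b,q,r)$, so it suffices to show that each occurs with probability zero.

Fix one choice. Let $Z$ be the set of pairs $(\lambda,\xi)$ for which $\pi M(\lambda)$ contains the disc. By compactness of $\mathcal F$, the set $Z$ is closed. Its projection to the $\xi$ variables is thus $\sigma$-compact, and hence measurable.

Now fix all entries of $\xi$ except $\zeta=(\xi_a,\xi_b)$. Suppose $(\lambda,\zeta)$ and $(\lambda',\zeta')$ both give points of $Z$, with $\zeta\ne\zeta'$. Let $e$ be the unit vector in the direction of $\zeta-\zeta'$. Choose a minimizer $x$ of the first objective with $\pi x=q+re$, and a minimizer $x'$ of the second with $\pi x'=q-re$. Adding the two optimality inequalities gives

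$$(\lambda-\lambda')(x_j-x'_j)+\langle\zeta-\zeta',\pi x-\pi x'\rangle\le0,$$

and therefore

$$2r\,|\zeta-\zeta'|\le\rho\,|\lambda-\lambda'| .$$

So the values of $\zeta$ that occur form a Lipschitz image of a subset of $\mathbb R$. Such a set has planar measure zero, and Fubini's theorem completes the proof. ∎
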